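# LIMIT LAWS FOR EVERY MEMBER OF A GENERIC FAMILY OF SMOOTH STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Limit theorems are proved for stochastic programs with $C^\infty$ data on a cube, without uniqueness of solutions, constraint qualifications or curvature conditions. The statistic may be any vector defined from the sample mean by a first-order formula. Suppose that the noise is nondegenerate and that the mean is definable in an o-minimal structure with rational exponents. Then, in suitable affine coordinates, each component either vanishes with probability tending to one or has a nondegenerate limit law at a rational power rate. For any sampling law with bounded infinite support, both hypotheses hold for *every* member of a generic smooth family with finitely many parameters. For an arbitrary smooth mean, and nondegenerate data with bounded derivatives, a Gaussian approximation holds with error $O(N^{-1/2+\kappa})$ for every $\kappa>0$.

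## CONTENTS

1. Introduction
2. Functionals of Finite Support, Ruled Sets
3. Boundaries of Definable Sets and Directional Limits
4. Generic Families and the Limit Theorem for Definable Mappings

## 1. Introduction

Does the solution of a sampled optimization problem still have a limit distribution when the problem is degenerate? Let $K=[-1,1]^d$, and let $Z=C^\infty(K;\mathbb R^l)$ carry the $C^j$ norms $\|\cdot\|_j$. The components of $g(\cdot,s)\in Z$ are the objective and constraint functions in scenario $s$. For independent copies $\mathbf s_i$ of $\mathbf s$, put

$$\mathbf z_N=\frac1N\sum_{i=1}^N g(\cdot,\mathbf s_i),\qquad \bar z=Eg(\cdot,\mathbf s),\qquad \mathbf h_N=\sqrt N(\mathbf z_N-\bar z). \tag{1.1}$$

Assume $E\|g(\cdot,\mathbf s)\|_j^2<\infty$ for all $j$. Sobolev's inequality gives $\sup_N E\|\mathbf h_N\|_j^2<\infty$. Bounded subsets of $Z$ are relatively compact, so

$$\mathbf h_N\xrightarrow[D]{}\mathfrak z\quad\text{in } Z, \tag{1.2}$$

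with $\mathfrak z$ centered Gaussian. We want a limit law for $f(\mathbf z_N)$, where $f$ returns, say, an optimal solution.

King [**14**, Thm. 4.6] obtained one for a multifunction that is single-valued and Lipschitzian at an interior point $\bar z$ of its domain, and whose upper pseudo-derivative is almost surely single-valued. His aim was a theory suited to the mappings of optimization. Those mappings, however, violate the first two hypotheses in ways that perturbation cannot remove.

For example, let $\mathbf x_N$ minimize $\mathbf z_N$ on $[-1,1]$, where the noise is nondegenerate and

$$\bar z(x)=x^4+\theta_1x+\theta_2x^2 .$$

For most small $\theta$ the solution is asymptotically normal. When $\theta_1=0>\theta_2$ it converges to a two-point law. When $\theta=0$, the variable $N^{1/6}\mathbf x_N$ converges to the cube root of a normal variable. Every nearby family has members of all three kinds. With more parameters, random constraints or several levels of optimization, the list of unavoidable degeneracies has no end. We prove that a limit law exists in all of them, without classifying them.

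Call $f$ *definable* if its graph can be described using values of $z$, polynomial inequalities, Boolean operations and quantifiers over real numbers. Derivatives, optimal values, solution sets, Lagrange multipliers, Nash equilibria and solutions of bilevel or semi-infinite programs can all be described in this way. So can selections, such as the lexicographically first solution. Call the noise *nondegenerate* if every nonzero finite linear combination of point values and partial derivatives of $\mathfrak z$ has positive variance. This condition places no restriction on the true problem.

We say that $f(\mathbf z_N)\in\mathbb R^n$ has a *full limit law* if there are affine coordinates $L_1,\dots,L_n$ on $\mathbb R^n$, an integer $0\le k\le n$ and rationals $\alpha_1,\dots,\alpha_k$ such that

$$\big(N^{\alpha_i/2}L_i(f(\mathbf z_N))\big)_{i\le k}\xrightarrow[D]{}\big(\varphi_i(\mathfrak z)\big)_{i\le k},\qquad P\{L_i(f(\mathbf z_N))\ne0\}\to0\quad(i>k), \tag{1.3}$$

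where $\varphi_i$ is positively homogeneous of degree $\alpha_i$ and the limit is carried by no affine hyperplane. There are three results.

* If the noise is nondegenerate and $\bar z$ is tame in the sense recalled below, every definable statistic has a full limit law (Theorem 4.2).
* If $\mathbf s$ has bounded infinite support, then in a generic smooth family of integrands, with any finite number of parameters, **every definable statistic of every member** has a full limit law (Theorem 4.3). In this sense the exceptions have infinite codimension. This is the main result. Exceptions do exist (Example 4.6).
* For every smooth mean, with nondegenerate noise and each derivative of $g$ bounded, replacing $\mathbf z_N$ by $\bar z+\mathfrak z/\sqrt N$ changes the distribution function of a definable statistic by $O(N^{-1/2+\kappa})$ (Theorem 4.5).

King observed that a directional limit is needed only in *almost every* direction, and this is what makes the proofs possible. Definable subsets of $Z$ can be very complicated, since any closed set is the zero set of a smooth function. We show that their boundaries nevertheless lie in finite-dimensional families of affine subspaces, too small to be seen by a nondegenerate Gaussian measure. Section 2 introduces these families. Section 3 proves the statement about boundaries and deduces that directional limits of fractional order exist in almost every direction. Section 4 uses this twice, first for the mean and then for the noise.

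The $\sqrt N$ theory was developed further by Shapiro [**21**] and by King and Rockafellar [**15**]. Its recent forms assume a smoothly invertible optimality system (Davis, Drusvyatskiy and Jiang [**6**]), convexity (Brunel [**5**]), or regularity conditions for minimax problems (Meitz and Shapiro [**18**]). Klatt, Munk and Zemel [**16**] treat degenerate linear programs. Slower rates are derived from an assumed expansion or scaling limit of the mean by Eltzner and Huckemann [**9**] and by Nakabayashi [**20**]. In finite dimensions, semialgebraic geometry supplies tangent cones and directional derivatives automatically; see Drton [**8**] and Bolte, Daniilidis and Lewis [**4**]. Several of these papers allow nonsmooth integrands or degenerate noise, which we do not. Our theorems also give no procedure for computing the exponents.

Generic optimality conditions go back to Spingarn and Rockafellar [**22**], and generic one-parameter families were classified by Jongen, Jonker and Twilt [**13**]. The idea of excluding only a set of infinite codimension comes from singularity theory [**23**]. That a generic smooth function generates an o-minimal structure is due to Grigoriev [**12**] and Le Gal [**17**]; we derive the version we need in Proposition 4.1. Three techniques are borrowed. Kergin interpolation was used to handle colliding points of Gaussian fields in [**1**] and [**11**]. Cutting fibers by extremal points is a device of subanalytic geometry [**10**]. Replacing a smooth function by local polynomials in covering estimates is Yomdin's method [**25**].

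It remains to fix terminology. Let $\mathcal R$ be an o-minimal expansion of the real field. Sets and maps definable in $\mathcal R$, with real parameters, are called *tame*. We assume that $\mathcal R$ has *rational exponents*: each tame function of $t>0$ either vanishes for small $t$ or is asymptotic, as $t\downarrow0$, to $ct^\alpha$ with $c\ne0$ and $\alpha\in\mathbb Q$. The semialgebraic and the globally subanalytic structures are examples. We use the following facts; see [**7**, §4] for the first three and [**25**, Ch. 5] for the last.

**(T1)** Given finitely many tame maps on a tame set, the set splits into finitely many cells on which the maps are $C^1$. Each cell is tamely $C^1$-diffeomorphic to some $\mathbb R^j$.

**(T2)** Tame maps do not increase dimension, and $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty tame $A$. The points over which a projection of $A$ has fibers of dimension at least $r$ form a tame set of dimension at most $\dim A-r$. We put $\dim\emptyset=-\infty$.

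**(T3)** In any o-minimal expansion of the real field that does not define the exponential function, each definable function vanishes for small $t$ or is asymptotic to $ct^\alpha$, with $c\ne0$ and $t^\alpha$ definable. Only finitely many exponents occur in a definable family.

**(T4)** In a tame family of sets of dimension at most $j$, the part of each set in a fixed ball has an $\varepsilon$-net of at most $C\varepsilon^{-j}$ points, for $0<\varepsilon\le1$. The constant is the same for the whole family.

Formally, a subset of $Z\times\mathbb R^n$ is *definable* if it is given by a formula built from the conditions "$y\in A$", with $A$ tame, and "$x\in K$ and $z(x)=u$", using Boolean operations and real quantifiers. A function or multifunction is definable if its graph is. Definable sets need not be Borel, so $P$ denotes outer probability where necessary, and convergence in distribution is understood as in [**24**]. For Gaussian measures we refer to [**3**].

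## 2. Functionals of Finite Support, Ruled Sets

A formula inspects $z$ at finitely many points, but these points may collide. We first show that the resulting functionals form finite-dimensional semialgebraic sets.

Let $\Sigma_m^0$ consist of the functionals $vz=\sum_{i=1}^m c_i\cdot z(x_i)$ with $x_i\in K$ and $c_i\in\mathbb R^l$. Let $\Sigma_m$ consist of the pointwise limits on $Z$ of sequences in $\Sigma_m^0$. Then $\Sigma_m+\Sigma_{m'}\subset\Sigma_{m+m'}$. Write $\Pi_jv$ for the vector of values of $v$ on the monomials of degree at most $j$, taken in each component.

The Kergin polynomial

$$y\mapsto\sum_{j=0}^{m-1}\int_{\Delta_j}D^jz\Big(\sum_{i=0}^j\lambda_ix_{i+1}\Big)[y-x_1,\dots,y-x_j]\,d\lambda,$$

where $\Delta_j$ is the standard simplex with mass $1/j!$, agrees with $z$ at $x_1,\dots,x_m$; see [**19**]. Its coefficients are bounded by $C_m\|z\|_m$, whatever the nodes. Hence

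$$|vz|\le C_m|\Pi_mv|\,\|z\|_m\qquad(v\in\Sigma_m^0,\ z\in C^m). \tag{2.1}$$

The inequality passes to $v\in\Sigma_m$ and $z\in Z$. In particular, $r$ elements of $\Sigma_m$ satisfy the same linear relations as their images under $\Pi_{rm}$. A map $v:D\to\Sigma_m$ is called *tame* if every $\Pi_jv$ is tame.

**Proposition 2.1.**

*(i) The map $\Pi_{2m}$ is a bijection of $\Sigma_m$ onto a closed semialgebraic set $Q_m$. The functional $v_q$ corresponding to $q\in Q_m$ extends to $C^{2m}$, and*

$$|v_qz-v_{q'}z|\le C|q-q'|\,\|z\|_{2m}. \tag{2.2}$$

*(ii) If $\{z_w\}$ is a tame family of $C^{2m}$ functions, then $(q,w)\mapsto v_qz_w$ is tame. In particular $q\mapsto v_q$ is tame.*

*(iii) Each $v_q$ is supported on at most $m$ points. The union of the $\Sigma_m$ is the space of finite linear combinations of point values and partial derivatives.*

*(iv) Let $v:\mathbb R^j\to\Sigma_m$ be tame, with $\Pi_{4m}v$ of class $C^1$. Then $v$ has tame partial derivatives with values in $\Sigma_{2m}$, and $v(p)h$ and $\partial_iv(p)h$ are jointly continuous in $(p,h)$.*

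**Proof.** Put $Q_m=\operatorname{cl}\Pi_{2m}\Sigma_m^0$. Suppose $v_i\in\Sigma_m^0$ and $\Pi_{2m}v_i\to q$. By (2.1), applied to differences, $v_iz$ converges for every $z\in C^{2m}$ to a limit that depends only on $q$ and $z$. This proves (i). It also describes $v_qz_w$ by a first-order formula in $\mathcal R$, which proves (ii).

Along a subsequence the nodes of $v_i$ converge, and $v_qz=0$ whenever $z$ vanishes near the limiting nodes. A distribution of finite support is a combination of point values and derivatives. Conversely, derivatives are limits of finite differences. This gives (iii).

The difference quotients in (iv) lie in $\Sigma_{2m}$, and their images under $\Pi_{4m}$ converge to $\partial_i\Pi_{4m}v$. Apply (i) and (ii) with $2m$ in place of $m$. □

**Definition 2.2.** A *family* consists of a tame set $D$ and tame maps $v:D\to(\Sigma_m)^r$, $a:D\to\mathbb R^r$ and $x:D\to\mathbb R^n$, where $r\ge0$ and $v_1(p),\dots,v_r(p)$ are linearly independent for each $p$. Its *index* is $\dim D-r$. It *sweeps out* the set

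$$\{(h,x(p)) : p\in D,\ v(p)h=a(p)\}\subset Z\times\mathbb R^n. \tag{2.3}$$

(i) A *ruled set* is a finite union of sets (2.3). It has *index at most $e$* if the families can be chosen with index at most $e$.

(ii) A subset of $Z\times\mathbb R^n$ is *thin* if it lies in a ruled set of index at most $n-1$.

(iii) A *wall* in $Z\times\mathbb R^n$ is a closed ruled set of index at most $n-1$.

A set (2.3) is ruled even if the $v_i(p)$ are dependent. To see this, discard the $p$ for which the equations are inconsistent, and partition the rest according to the first maximal independent subsystem. These operations are tame, by the remark after (2.1).

It follows that ruled sets are closed under finite unions, finite intersections, products with $\mathbb R$, and images under tame maps of the Euclidean factor. Such images do not increase the index, and neither does restricting the Euclidean variable to a tame set. The two basic conditions in the definition of definability describe ruled sets.

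Every family has a normal form. Enlarge $m$ so that $\Sigma_m$ contains the span of the $v_i(p)$. Apply the Gram–Schmidt process to the vectors $\Pi_{2m}v_i(p)$, and transform $a(p)$ accordingly. Let $V$ be the compact set of orthonormal $r$-tuples in $Q_m$, and write $v_q$ for the $r$-tuple of functionals given by $q\in V$. Then (2.3) becomes

$$[A]=\{(h,x):(q,v_qh,x)\in A\text{ for some }q\in V\}, \tag{2.4}$$

where $A\subset V\times\mathbb R^r\times\mathbb R^n$ is tame and $\dim A\le\dim D$. Conversely, any such $[A]$ has index at most $\dim A-r$.

From now on $B=Z\times\mathbb R^n$, with points $b=(h,x)$.

**Proposition 2.3.**

*(i) If $Y$ is ruled of index at most $e$, then $\operatorname{cl}Y\setminus Y$ lies in a ruled set of index at most $e-1$. Every thin set lies in a wall.*

*(ii) If $T\subset B\times(0,\infty)$ is thin in $B\times\mathbb R$, then $\{b:(b,0)\in\operatorname{cl}T\}$ is thin in $B$.*

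**Proof.** The set $[\operatorname{cl}A]=[A]\cup[\operatorname{cl}A\setminus A]$ is closed, by (2.2) and compactness of $V$. Now (i) follows from (T2). For (ii), enclose $T$ in a ruled set $Y\subset B\times(0,\infty)$ of index at most $n$. The points $(b,0)$ in question belong to $\operatorname{cl}Y\setminus Y$. □

Consider now a family that sweeps out $Y\subset B\times\mathbb R^k$, and write its Euclidean component as $(x(p),y(p))$. By (T1) and Proposition 2.1(iv), it splits into finitely many *smooth* families, for which $D=\mathbb R^j$ and all the data are $C^1$. For a smooth family put

$$\Phi_h(p)=(a(p)-v(p)h,\ x(p))\in\mathbb R^{r+n}.$$

The fiber $Y(h,x)$ is the image under $y$ of $\Phi_h^{-1}(0,x)$.

The following reduction to finite dimensions is used twice. Fix $h_0,w_1,\dots,w_r\in Z$. Wherever the matrix $G(p)=(v_i(p)w_{i'})$ is invertible, put

$$\beta(p)=G(p)^{-1}(a(p)-v(p)h_0),\qquad h(p)=h_0+\sum_i\beta_i(p)w_i,\qquad \Psi=(\beta,x).$$

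Then $h(p)$ is the only point of $h_0+\operatorname{span}\{w_i\}$ that satisfies $v(p)h=a(p)$. Differentiating this equation gives

$$\Phi_h'(p)\big|_{h=h(p)}=\begin{pmatrix}G(p)&0\\0&I\end{pmatrix}\Psi'(p). \tag{2.5}$$

**Proposition 2.4.** *Give $B$ the product of a nondegenerate Gaussian measure, with any mean, and Lebesgue measure. If $Y\subset B\times\mathbb R^k$ is ruled of index at most $n$, then $Y(b)$ is countable for almost every $b$. Thin subsets of $B$ are null.*

**Proof.** Take a smooth family with $j\le r+n$, and a point $p_0$. Let $\mathfrak z$ have the given Gaussian law. The vector $\xi=v(p_0)\mathfrak z$ has a density. Gaussian regression gives $\mathfrak z=\mathfrak z'+\sum\xi_iw_i$, with $\mathfrak z'$ independent of $\xi$ and $G(p_0)=I$. Let $D_0$ be a compact ball about $p_0$ on which $G$ is invertible.

Let $C$ be the set of $(h,x)$ for which some $p\in D_0$ solves $\Phi_h(p)=(0,x)$ with $\Phi_h'(p)$ not surjective. This set is closed. Condition on $\mathfrak z'=h_0$. By (2.5), $(\mathfrak z,x)\in C$ only if $(\xi,x)$ is a critical value of $\Psi$. Since $j\le r+n$, Sard's theorem applies to the $C^1$ map $\Psi$. Thus $C$ is null.

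Countably many such balls cover $\mathbb R^j$. So for almost every $(h,x)$ the derivative is surjective at every solution. If $j=r+n$, the solutions are isolated. If $j<r+n$, there are none. □

Fix once and for all a Gaussian measure with support $Z$, such as the law of a rapidly convergent series of all monomials with independent normal coefficients. Any Gaussian measure with support $Z$ is nondegenerate. In Section 3, "almost every" refers to this measure.

A property holds for *generic* $h\in Z$ if it holds outside a countable union of walls. It then holds on a dense $G_\delta$ set, and almost surely for every nondegenerate Gaussian measure.

## 3. Boundaries of Definable Sets and Directional Limits

Ruled sets account for existential formulas. To handle alternating quantifiers we must control how their fibers vary, and we start with the isolated points of the fibers.

**Proposition 3.1.** *Let $Y\subset B\times\mathbb R^k$ be ruled, $k\ge0$. There are a ruled set $Y^0\subset Y$ of index at most $n$ and a thin set $W\subset B$ with the following property. If $b_0\notin W$ and $y_0$ is isolated in $Y(b_0)$, then $(b_0,y_0)\in Y^0$, and $Y$ has a continuous selection near $b_0$ with value $y_0$ at $b_0$.*

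*In particular, a ruled set with empty interior is thin.*

**Proof.** It suffices to treat one smooth family. We use induction on its index $e=j-r$. If $e<n$, take $Y^0=\emptyset$ and let $W$ be the projection of $Y$. Suppose then that $e\ge n$.

Put $\psi_0(p)=|p|^2$ and $\psi_i(p)=p_i$ for $1\le i\le j$. When $v(p)h=a(p)$, let $\rho_i(h,p)$ be the rank at $p$ of the map

$$(\Phi_h,\psi_0,\dots,\psi_{i-1}),\qquad 0\le i\le j+1.$$

Thus $\rho_0$ is the rank of $\Phi_h$, and $\rho_{j+1}=j$.

Apart from a tame set $D_1$ of dimension less than $j$, the space $\mathbb R^j$ is a finite disjoint union of open tame sets $D'$ with the following property. On $D'$, a fixed list $\tilde v$ of $\tilde r$ first partial derivatives of the $v_i$ completes $v$ to a basis for the span of $v$ and all its first partial derivatives.

For $p\in D'$ and $v(p)h=a(p)$, the matrix $\Phi_h'(p)$ is a tame function of $(p,\tilde v(p)h)\in D'\times\mathbb R^{\tilde r}$. The same is therefore true of the ranks $\rho_i$. As functions on $D'\times\mathbb R^{\tilde r}$, they are locally constant outside a tame set $E$ with $\dim E<j+\tilde r$. The equations

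$$v(p)h=a(p),\qquad \tilde v(p)h=\tilde a,\qquad (p,\tilde a)\in E,$$

define a family of index less than $(j+\tilde r)-(r+\tilde r)=e$. Let $Y'\subset Y$ be swept out by these families and by the restriction of the original family to $D_1$. The induction hypothesis deals with the isolated points that belong to $Y'$.

Now let $y_0$ be isolated in $Y(b_0)$, with $b_0=(h_0,x_0)$ and $(b_0,y_0)\notin Y'$. The set

$$M=\{p:\Phi_{h_0}(p)=(0,x_0),\ y(p)=y_0\}$$

is nonempty, closed, and relatively open in $\Phi_{h_0}^{-1}(0,x_0)$. Since $\psi_0$ is proper, $(\psi_0,\dots,\psi_j)$ has a lexicographic minimum on $M$, at a point $p_0$. This point lies in some $D'$, and $(p_0,\tilde v(p_0)h_0)\notin E$.

Choose the $w_i$ so that $G(p_0)=I$. Then $h(p_0)=h_0$, and near $p_0$ the set $M$ coincides with $\Psi^{-1}(0,x_0)$. By (2.5) and continuity of $p\mapsto\tilde v(p)h(p)$, each map $(\Psi,\psi_0,\dots,\psi_{i-1})$ has constant rank $\rho_i=\rho_i(h_0,p_0)$ near $p_0$. Its level set through $p_0$ is therefore locally a manifold, whose tangent space is the kernel of the derivative. On this manifold $\psi_i$ has a local minimum at $p_0$. Hence $\psi_i'(p_0)$ vanishes on the kernel, and $\rho_{i+1}=\rho_i$.

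It follows that $\rho_0=j$, so $\Phi_{h_0}'(p_0)$ is injective. If $e>n$ this is impossible, and all isolated points belong to $Y'$. If $e=n$, take $Y^0=Y$. The derivative is then invertible, and the implicit function theorem with parameter $b$ supplies the selection.

For the last assertion take $k=0$. Every point of $Y\setminus W$ is then interior to $Y$. □

**Proposition 3.2.** *Let $Y\subset B\times\mathbb R^k$ be ruled, with $Y(b)$ countable for almost every $b$. Then there is a wall such that every $b_0$ outside it has a neighborhood over which $Y$ is a finite disjoint union of graphs of continuous functions.*

**Proof.** The sets

$$\{(b,|y-y'|):y,y'\in Y(b),\ y\ne y'\},\qquad \{(b,(1+|y|)^{-1}):y\in Y(b)\}$$

are ruled and have empty interior. They are therefore thin. By Proposition 2.3(ii), each $b_0$ outside a thin set has a neighborhood on which the fibers of $Y$ are uniformly bounded and $\varepsilon$-separated, for some $\varepsilon>0$.

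Take $Y^0$ and $W$ from Proposition 3.1. Choose a wall containing the thin set just found, the set $W$, and the projection of $\operatorname{cl}Y^0\setminus Y^0$. Over the complement of this wall $Y$ equals $Y^0$, and so it is relatively closed.

For $b_0$ in the complement, each of the finitely many points of $Y(b_0)$ lies on a continuous local selection. By closedness and boundedness, for $b$ near $b_0$ every point of $Y(b)$ is within $\varepsilon/3$ of $Y(b_0)$. By separation, it is the value of one of these selections. □

**Theorem 3.3.** *The boundary of a definable subset of $Z\times\mathbb R^n$ lies in a wall.*

**Proof.** We prove a stronger statement by induction on the formula that defines the set $S$.

$(*)$ *Split the real variables in any way, so that $S\subset B\times\mathbb R^k$. If $Y\subset B\times\mathbb R^k$ is ruled, with almost all fibers countable, then there is a wall $W\subset B$ such that the restriction of $1_S$ to $Y\setminus(W\times\mathbb R^k)$ is locally constant.*

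The theorem is the case $k=0$, $Y=B$.

If $S$ is ruled, apply Proposition 3.2 to $Y$ and to $Y\cap S$. Off a wall, the second set is open and closed in the first. This proves $(*)$ for the basic conditions. Boolean operations plainly preserve $(*)$.

Let $S=\{(b,y):\exists u\in\mathbb R,\ (b,y,u)\in S'\}$, where $S'$ satisfies $(*)$. We use the hypothesis twice.

First regard $u$ as a base variable and apply $(*)$ to $Y\times\mathbb R$. This gives a wall $W'\subset B\times\mathbb R$ such that $1_{S'}$ is locally constant on

$$\{(b,y,u):y\in Y(b),\ u\notin W'(b)\}.$$

The wall $W'$ has index at most $n$, so almost all of its fibers over $B$ are countable, by Proposition 2.4. Now regard $u$ as a fiber variable and apply $(*)$ to the ruled set

$$\{(b,y,u):y\in Y(b),\ u\in W'(b)\}.$$

This gives a wall in $B$. Let $W$ be its union with the walls that Proposition 3.2 assigns to $Y$ and $W'$.

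A point $b_0\notin W$ has a convex neighborhood $U$, disjoint from $W$, over which $Y$ consists of disjoint continuous graphs $y_i(b)$, and $W'$ consists of continuous graphs $u_1(b)<\dots<u_J(b)$. The latter graphs and the open bands that they determine partition $U\times\mathbb R$ into connected sets, each of which projects onto $U$. On each of these sets $1_{S'}(b,y_i(b),u)$ is locally constant, and hence constant. So $1_S(b,y_i(b))$ is constant on $U$. □

To obtain rates from this theorem we need a fact about tame sets. It says that, away from a small set of limit points, only finitely many orders of magnitude occur.

**Proposition 3.4.** *Let $A\subset\mathbb R^k\times(0,1)\times\mathbb R$ be tame, with $\dim A\le r+1$ and $r\le k$. There are a finite set $\Lambda\subset\mathbb Q$ and a tame set $A_0\subset\mathbb R^k$ with $\dim A_0<r$ such that the following holds. If $(p_i,t_i,u_i)\in A$, $u_i\ne0$, $t_i\to0$ and $p_i\to p\notin A_0$, then $|u_i|/t_i^\alpha$ has a cluster point in $(0,\infty)$ for some $\alpha\in\Lambda$.*

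**Proof.** Suppose first that $k=r$. By cell decomposition, $A$ is covered by a set $E\times\mathbb R$ with $\dim E\le r$, and by the graphs of finitely many tame functions $\phi$ on $\mathbb R^r\times(0,1)$. By (T3), for each $\phi$ there are tame functions $c(p)$ and $\alpha(p)$, the second with finitely many rational values, such that

$$|\phi(p,t)-c(p)t^{\alpha(p)}|\le\tfrac12|c(p)|\,t^{\alpha(p)} \tag{3.1}$$

for each $p$ and all sufficiently small $t$. Here $c(p)=0$ if $\phi(p,\cdot)$ eventually vanishes.

Let $E_\phi$ be the set where (3.1) fails. Every point $(p,0)$ is a limit of points $(p,t)\notin E_\phi$. So if $(p,0)$ lies in the closure of $E_\phi$, it also lies in the closure of the relative boundary of $E_\phi$ in $\mathbb R^r\times(0,1)$. That boundary has dimension at most $r$. By (T2), the points $p$ with

$$(p,0)\in\operatorname{cl}\Big(E\cup\bigcup_\phi E_\phi\Big)$$

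form a set of dimension less than $r$. Let $A_0$ consist of these points and the discontinuities of the functions $c$, $\operatorname{sgn}c$ and $\alpha$. The conclusion now follows from (3.1).

For general $k$, apply this case to the image of $A$ under each coordinate projection $\pi:\mathbb R^k\to\mathbb R^r$, obtaining $\Lambda^\pi$ and $A_0^\pi$. Take $\Lambda=\bigcup\Lambda^\pi$ and $A_0=\bigcap\pi^{-1}(A_0^\pi)$. No coordinate projection of $A_0$ to $\mathbb R^r$ has an interior point, so $\dim A_0<r$. □

**Theorem 3.5.** *Let $S\subset Z\times(0,1)$ and $f:Z\times(0,1)\to\mathbb R$ be definable. There is a finite set $\Lambda\subset\mathbb Q$ such that the following hold for generic $h_0$. All limits are taken as $h\to h_0$ and $t\downarrow0$ jointly.*

*(i) $1_S$ is constant on $U\times(0,\varepsilon)$, for some neighborhood $U$ of $h_0$ and some $\varepsilon>0$.*

*(ii) For every $\alpha\in\mathbb Q$, the limit of $t^{-\alpha}f(h,t)$ exists in $[-\infty,\infty]$.*

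*(iii) Either $f$ vanishes on some such set $U\times(0,\varepsilon)$, or the limit in (ii) is finite and nonzero for some $\alpha\in\Lambda$.*

**Proof.** By Theorem 3.3 and Proposition 2.3(ii), for $h_0$ outside a wall some connected set $U\times(0,\varepsilon)$ misses the boundary of $S$. This proves (i). Applying (i) to the sets $\{f<ct^\alpha\}$, with $c,\alpha\in\mathbb Q$, proves (ii).

The graph of $f$ has empty interior, so it lies in its own boundary. It is therefore covered by finitely many sets $[A]$, where

$$A\subset(V\times\mathbb R^r)\times(0,1)\times\mathbb R,\qquad\dim A\le r+1.$$

For each $A$, Proposition 3.4 gives finitely many exponents and a set $A_0\subset V\times\mathbb R^r$ of dimension less than $r$. Let $\Lambda$ contain all these exponents. Each $[A_0]$ is thin in $Z$.

Take a generic $h_0$ outside the sets $[A_0]$. By (i) for $\{f=0\}$, we may suppose that $f(h_0,t)\ne0$ for small $t$. For one of the sets $A$ there are $t_i\downarrow0$ and $q_i\to q$ in $V$ with

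$$(q_i,\ v_{q_i}h_0,\ t_i,\ f(h_0,t_i))\in A.$$

The limit $(q,v_qh_0)$ is not in $A_0$. Hence $t_i^{-\alpha}|f(h_0,t_i)|$ has a cluster point in $(0,\infty)$ for some $\alpha\in\Lambda$. Together with (ii), this proves (iii). □

## 4. Generic Families and the Limit Theorem for Definable Mappings

We intend to apply Theorem 3.5 to $f(\bar z+th)$. This function of $(h,t)$ is definable when $\bar z$ is tame. The next proposition shows that a generic smooth function can be added to the semialgebraic sets, and so made tame.

**Proposition 4.1.** *For generic $\zeta\in Z$, with walls taken in the semialgebraic structure, $(\mathbb R,+,\cdot,<,\zeta)$ is o-minimal and has rational exponents.*

**Proof.** Call a set *0-definable* if it is definable in this structure without real parameters. There are countably many formulas without parameters. Apply Theorem 3.3 and Propositions 2.4 and 3.2 to those with one free real variable. Apply Theorem 3.5 to the functions given by those with two, assigning the value $0$ where a formula does not determine a unique value. For generic $\zeta$ we obtain:

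(a) every 0-definable subset of $\mathbb R$ has finite boundary;

(b) every 0-definable function vanishes for small $t>0$ or is asymptotic to $ct^\alpha$, with $c\neq0$ and $\alpha\in\mathbb Q$.

By (a), each nonempty 0-definable subset of $\mathbb R$ contains a 0-definable point. Choosing one coordinate at a time gives the same in $\mathbb R^n$.

Consider a 0-definable family of sets $X_y\subset\mathbb R$. The boundary of $X_y$ is finite exactly when it is bounded and discrete, and this is a first-order condition on $y$. If it failed for some $y$, it would fail for a 0-definable $y$, contrary to (a). So the structure is o-minimal.

Being the exponential function is also a first-order condition on the parameters of a formula. If that function were definable, it would be 0-definable, contrary to (b). Thus (T3) applies. The exponents of the power functions in a 0-definable family form a 0-definable set, which is finite by (T3). Each of these power functions is therefore 0-definable, and its exponent is rational by (b). □

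We can now prove the limit theorem for a single program. It uses only (1.2), and not the independence in (1.1).

**Theorem 4.2.** *Suppose that $\bar z$ is tame and that (1.2) holds with $\mathfrak z$ centered, Gaussian and nondegenerate. Then:*

*(i) $P\{\mathbf z_N\in S\}$ converges for every definable $S\subset Z$;*

*(ii) $f(\mathbf z_N)$ has a full limit law (1.3) for every definable $f:Z\to\mathbb R^n$.*

**Proof.** We use the extended continuous mapping theorem [**24**, Thm. 1.11.1] in the following form. If $\phi(h,t)\to\varphi(h_0)$ as $h\to h_0$ and $t\downarrow0$, for all $h_0$ in a set that carries $\mathfrak z$, then

$$\phi(\mathbf h_N,N^{-1/2})\xrightarrow[D]{}\varphi(\mathfrak z). \tag{4.1}$$

Generic properties hold almost surely for $\mathfrak z$. Taking $\phi(h,t)=1_S(\bar z+th)$ and using Theorem 3.5(i) proves (i).

For an affine function $L$ on $\mathbb R^n$, define

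$$\operatorname{ord}L=\sup\{\alpha\in\mathbb Q:\ \lim_{t\downarrow0}t^{-\alpha}L(f(\bar z+t\mathfrak z))\text{ is finite a.s.}\}.$$

Because the set $\Lambda$ in Theorem 3.5 is finite, there are only two possibilities. Either $\operatorname{ord}L$ is rational, and at that exponent the limit is a.s. finite and is nonzero with positive probability. Or $\operatorname{ord}L=\infty$, and the first alternative of Theorem 3.5(iii) holds almost surely. In the second case (4.1) gives $P\{L(f(\mathbf z_N))\ne0\}\to0$.

The sets $\mathcal A_\alpha=\{L:\operatorname{ord}L\ge\alpha\}$ form a decreasing chain of subspaces of the $(n+1)$-dimensional space of affine functions. The constant $L_0=1$ has order $0$. Extend it to a basis $L_0,L_1,\dots,L_n$ adapted to this chain. Then $L_1,\dots,L_n$ are affine coordinates, and a nontrivial combination of basis elements of the same finite order $\alpha$ has order exactly $\alpha$.

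Number the basis so that $\alpha_i=\operatorname{ord}L_i$ is finite exactly when $i\le k$. Let $\Omega$ be the set of $h_0$ at which all the limits

$$\varphi_i(h_0)=\lim_{h\to h_0,\ t\downarrow0}t^{-\alpha_i}L_i(f(\bar z+th)),\qquad0\le i\le k,$$

exist and are finite. This set carries $\mathfrak z$, so (4.1) gives the joint convergence in (1.3). Directly from the definition, $\Omega$ is a cone, and $\varphi_i$ is continuous on $\Omega$ and positively homogeneous of degree $\alpha_i$.

Suppose that $\sum_{i=0}^kc_i\varphi_i(\mathfrak z)=0$ almost surely, where $\varphi_0=1$. By continuity, the relation holds at every point of $\Omega$ in the support of $\mathfrak z$. That support is a linear subspace. Hence, almost surely,

$$\sum_{i=0}^k c_i\lambda^{\alpha_i}\varphi_i(\mathfrak z)=0\qquad\text{for all }\lambda>0.$$

For each $\alpha$, then, the terms with $\alpha_i=\alpha$ sum to zero. So $\sum_{\alpha_i=\alpha}c_iL_i$ has order greater than $\alpha$, and its coefficients vanish. Thus no affine hyperplane carries the limit. □

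The main result removes both hypotheses of Theorem 4.2 throughout a generic family.

**Theorem 4.3.** *Let $\Theta$ and $\Xi$ be compact cubes of any finite dimensions, and let $\mathbf s$ have any law on $\Xi$ with infinite support. There is a dense $G_\delta$ set*

$$\mathcal G\subset C^\infty(\Theta\times K\times\Xi;\mathbb R^l),$$

*which has full measure for every Gaussian measure of full support, with the following property. Let $g\in\mathcal G$. Then for **every** $\theta\in\Theta$, the sample means of $g(\theta,\cdot,\mathbf s_i)$ satisfy conclusions (i) and (ii) of Theorem 4.2, for all $S$ and $f$ definable over the semialgebraic structure. The defining formulas may also refer to the true mean $Eg(\theta,\cdot,\mathbf s)$.*

**Proof.** We treat the means first. The map $g\mapsto\zeta=Eg(\cdot,\cdot,\mathbf s)$ is a continuous linear surjection onto $C^\infty(\Theta\times K;\mathbb R^l)$. It sends Gaussian measures of full support to Gaussian measures of full support. Apply Proposition 4.1 on the cube $\Theta\times K$. For $g$ outside countably many closed sets, null for all these measures, the structure $\mathcal R=(\mathbb R,+,\cdot,<,\zeta)$ is o-minimal with rational exponents. Real parameters are allowed, so every function $\zeta(\theta,\cdot)$ is tame in $\mathcal R$.

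Next we treat the noise. Fix $m$, take $J>\dim\Theta+\dim Q_m$, and choose distinct points $s_0,\dots,s_J$ in the support of $\mathbf s$. Suppose that $v_qg(\theta,\cdot,\mathbf s)$ has zero variance for some $\theta$ and some $q\in Q_m\setminus\{0\}$. By continuity in $s$,

$$v_q\big[g(\theta,\cdot,s_i)-g(\theta,\cdot,s_0)\big]=0,\qquad i=1,\dots,J.$$

As functionals of $g$, the left sides are linearly independent. They belong to the set $\Sigma_{2m}$ of the cube $\Theta\times K\times\Xi$, and they are tame in $(\theta,q)$ for the semialgebraic structure. They form a family of index at most $\dim\Theta+\dim Q_m-J<0$. So $g$ lies in a wall.

Let $\mathcal G$ be the complement of these walls, for all $m$, and of the closed sets excluded in the first paragraph. It is a $G_\delta$ set of full measure, and hence dense. For $g\in\mathcal G$ and any $\theta$, the noise is nondegenerate by Proposition 2.1(iii), and the mean is tame in $\mathcal R$. Theorem 4.2 applies with this $\mathcal R$. □

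Let $F(z)$ be the solution set of a definable problem. Under the hypotheses of either theorem, the distance from a definable selection of $F(\mathbf z_N)$ to a nonempty $F(\bar z)$ has a full limit law. So does the one-sided Hausdorff distance from $F(\mathbf z_N)$ to $F(\bar z)$, when it is finite; its study was proposed in [**14**, §1]. The set $F(\bar z)$ need not be a singleton. The connection with pseudo-derivatives is as follows.

**Corollary 4.4.** *Assume the hypotheses of Theorem 4.2. Let $F:Z\rightrightarrows\mathbb R^n$ be definable, $\bar x\in F(\bar z)$ and $\alpha\in\mathbb Q$. For generic $h_0$, the sets*

$$t^{-\alpha}\big(F(\bar z+th)-\bar x\big) \tag{4.2}$$

*converge in the Painlevé–Kuratowski sense as $h\to h_0$ and $t\downarrow0$. In particular, the upper and lower pseudo-derivatives of $F$ at $(\bar z,\bar x)$ agree at $\mathfrak z$ almost surely. If $F(\mathbf z_N)$ is a singleton with probability tending to one, their common value a.s. contains at most one point.*

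**Proof.** Apply Theorem 3.5(ii) to the distance, truncated at $1$, from each $y\in\mathbb Q^n$ to the set (4.2). These distances are 1-Lipschitz in $y$, so they converge for all $y$. Both the upper and the lower set limit equal the zero set of the limiting function. For $\alpha=1$, the two pseudo-derivatives lie between these set limits.

Under the last hypothesis, Theorem 3.5(i) and (4.1) show that almost surely the sets (4.2) are singletons for $h$ near $\mathfrak z$ and small $t$. A limit of singletons has at most one point. □

If the mean is not tame, a full limit law may fail to exist. The Gaussian model still describes the statistic, with an error close to the classical one. Write $S_u=\{z:(z,u)\in S\}$.

**Theorem 4.5.** *In (1.1), suppose that $\sup_s\|g(\cdot,s)\|_j<\infty$ for every $j$ and that the noise is nondegenerate. No further condition is placed on $\bar z$. For every definable $S\subset Z\times\mathbb R^k$ and every $\kappa>0$, there is a constant $C$ such that, for all $N$,*

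$$\sup_{u\in\mathbb R^k}\Big|P\{\mathbf z_N\in S_u\}-P\{\bar z+\mathfrak z/\sqrt N\in S_u\}\Big|\le CN^{-1/2+\kappa}.$$

**Proof.** *Step 1: walls for every $u$.* There are finitely many tame sets $A\subset V\times\mathbb R^r\times\mathbb R^k$, each with its own $V$ and $r$, such that for all $u$

$$\dim A_u<r,\qquad \operatorname{bd}S_u\subset\bigcup_A[A_u]. \tag{4.3}$$

Indeed, Theorem 3.3 gives sets $A$ with $\dim A\le r+k-1$ that satisfy the inclusion. By (T2), the dimension condition fails only on a tame set of parameters of dimension less than $k$. Split that set into cells and use induction on $k$. Choose $m$ so that all the functionals in (4.3) lie in $\Sigma_m$, and put $j=2m$.

*Step 2: local polynomials.* Let $\eta>0$ be small, and put $\delta=N^{-\eta}$. Take a partition of unity $\chi_\nu(x)=\chi(x/\delta-\nu)$, $\nu\in\mathbb Z^d$, where $\chi$ is a tensor-product B-spline of class $C^j$. For each support that meets $K$, let $T_\nu z$ be the Taylor polynomial of $z$ of degree $p$ at a point of $K$ in that support. Put $Tz=\sum\chi_\nu T_\nu z$. Fixing $p$ sufficiently large, we have

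$$\|z-Tz\|_j\le C\delta^{p+1-j}\|z\|_{p+1}\le CN^{-1}\|z\|_{p+1}. \tag{4.4}$$

Let $\mathcal Jz\in\mathbb R^H$ list the Taylor coefficients that are used. Then $H\le C\delta^{-d}$ and $\|Tz\|_j\le C\delta^{-j}|\mathcal Jz|$.

*Step 3: coupling.* We use Zaitsev's inequality, as stated in [**2**]. For each $\lambda>0$, a sum of independent centered vectors in $\mathbb R^H$, each bounded by $\tau$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\lambda$ with probability at most

$$C_1H^2\exp\big(-C_2\lambda/(H^2\tau)\big).$$

The constants are absolute. Apply this to $\mathcal J\mathbf h_N$, with $\tau=C\sqrt{H/N}$ and with $\lambda$ a large multiple of $H^2\tau\log N$. Extend the coupling to $(\mathbf h_N,\mathfrak z)$ by conditional distributions. Put

$$t=N^{-1/2},\qquad\varepsilon=N^{-1/2+(j+3d)\eta},\qquad R=\log N.$$

By (4.4), Chebyshev's inequality and Fernique's theorem, for large $N$ we have

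$$\|\mathbf h_N-\mathfrak z\|_j\le\varepsilon,\qquad\|\mathfrak z\|_j\le R \tag{4.5}$$

outside an event of probability $O(1/N)$.

*Step 4: crossing a wall.* If the segment from $\mathbf z_N$ to $\bar z+t\mathfrak z$ misses $\operatorname{bd}S_u$, its endpoints are both interior or both exterior to $S_u$. So it suffices to bound the probability that (4.5) holds and the segment meets a given $[A_u]$. In that event, some $(q,a)\in A_u$ satisfies

$$|v_q(\bar z+t\mathfrak z)-a|\le Ct\varepsilon.$$

The tuple $v_q$ is supported on at most $rm$ points. Hence $v_qT\bar z=v_qz_I$, where $z_I=\sum_{\nu\in I}\chi_\nu T_\nu\bar z$ for some index set $I$ with $|I|\le M$. The bound $M$ depends only on $r$, $m$ and $d$. By (4.4),

$$|v_q\mathfrak z-(a-v_qz_I)/t|\le C\varepsilon. \tag{4.6}$$

There are at most $C\delta^{-dM}$ possible sets $I$. All the functions $z_I$, for all $N$, belong to one semialgebraic family. By Proposition 2.1(ii), the sets

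$$X=\Big\{\Big(q,\ \frac{a-v_qz_I}{tR}\Big):(q,a)\in A_u\Big\}$$

belong to one tame family, and they have dimension at most $r-1$. The point of $X$ that arises in (4.6) lies in a fixed ball. By (T4), it is within $\varepsilon$ of one of at most $C\varepsilon^{1-r}$ deterministic points $(q',a')\in X$. By (2.2), that point satisfies

$$|v_{q'}\mathfrak z-Ra'|\le CR\varepsilon. \tag{4.7}$$

The covariance of $v_q\mathfrak z$ is continuous and nonsingular on the compact set $V$. So the densities of these vectors are uniformly bounded, and (4.7) has probability at most $C(R\varepsilon)^r$. Summing over the net and over $I$ gives the bound

$$C\delta^{-dM}R^r\varepsilon=C(\log N)^rN^{-1/2+(dM+j+3d)\eta},$$

uniformly in $u$. The numbers $M$ and $j$ do not depend on $\eta$, so a sufficiently small $\eta$ completes the proof. □

We finish by showing that neither hypothesis of Theorem 4.2 can simply be omitted, and that smoothness of the integrand cannot be omitted either.

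**Example 4.6.** (i) *The mean.* Let $\bar z(x)=e^{-1/x^2}$ on $[-1,1]$, with nondegenerate noise, and let $\mathbf x_N$ be the least minimizer of $\mathbf z_N$. Then $\mathbf x_N\to0$ in probability. For any $\beta>0$, the derivative $\sqrt N\mathbf z_N'$ equals $\mathbf h_N'(0)+o_P(1)$ uniformly on $|x|\le N^{-\beta}$. With probability tending to one it has no zero there, so $P\{|\mathbf x_N|\le N^{-\beta}\}\to0$. Thus (1.3) fails.

(ii) *The noise.* Let $g(x,s)=(se^{-1/x^2},\,s)$, with $\mathbf s$ uniform on $[-1,1]$, so that $\bar z=0$. Let $f(z)=z^1(z^2(0))$ wherever this is defined, and $0$ elsewhere. Then $f(\mathbf z_N)$ is a.s. nonzero, but in probability it is smaller than every power of $1/N$. Again (1.3) fails.

(iii) *Smoothness.* Let $g(x,s)=|x-s|$, with $\mathbf s$ uniform on $[-1,1]$. The mean is a polynomial on $K$. The first-order property "$\mathbf z_N$ has a unique minimizer" has probability $1$ for odd $N$ and probability $0$ for even $N$.

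## References

[1] M. Ancona and T. Letendre, "Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields", arXiv:2307.10659.

[2] P. Berthet and D.M. Mason, "Revisiting two strong approximation results of Dudley and Philipp", in *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. 51, 2006, pp. 155–172.

[3] V.I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[4] J. Bolte, A. Daniilidis and A. Lewis, "Tame functions are semismooth", *Math. Programming* **117**(2009), 5–19.

[5] V.-E. Brunel, "Asymptotics of constrained M-estimation under convexity", arXiv:2511.04612.

[6] D. Davis, D. Drusvyatskiy and L. Jiang, "Asymptotic normality and optimality in nonsmooth stochastic approximation", arXiv:2301.06632.

[7] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Math. J.* **84**(1996), 497–540.

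[8] M. Drton, "Likelihood ratio tests and singularities", *Annals of Statistics* **37**(2009), 979–1012.

[9] B. Eltzner and S.F. Huckemann, "A smeary central limit theorem for manifolds with application to high-dimensional spheres", *Annals of Statistics* **47**(2019), 3360–3381.

[10] A.M. Gabrielov, "Projections of semi-analytic sets", *Functional Anal. Appl.* **2**(1968), 282–291.

[11] L. Gass and M. Stecconi, "The number of critical points of a Gaussian field: finiteness of moments", *Probab. Theory Related Fields* **190**(2024).

[12] A. Grigoriev, "On o-minimality of extensions of $\mathbb R$ by restricted generic smooth functions", arXiv preprint, 2005.

[13] H.Th. Jongen, P. Jonker and F. Twilt, "Critical sets in parametric optimization", *Math. Programming* **34**(1986), 333–353.

[14] A.J. King, "Central limit theory for Lipschitz mappings", IIASA Working Paper WP-87-127, 1987.

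[15] A.J. King and R.T. Rockafellar, "Asymptotic theory for solutions in statistical estimation and stochastic programming", *Math. of O.R.* **18**(1993), 148–162.

[16] M. Klatt, A. Munk and Y. Zemel, "Limit laws for empirical optimal solutions in stochastic linear programs", arXiv:2007.13473.

[17] O. Le Gal, "A generic condition implying o-minimality for restricted $C^\infty$-functions", *Ann. Fac. Sci. Toulouse Math.* **19**(2010), 479–492.

[18] M. Meitz and A. Shapiro, "Minimax asymptotics", arXiv:2504.11269.

[19] C.A. Micchelli and P. Milman, "A formula for Kergin interpolation in $\mathbb R^k$", *J. Approx. Theory* **29**(1980), 294–296.

[20] Y. Nakabayashi, "Gaussian fluctuations of the gradient of the Fréchet function and nonstandard asymptotics of sample Fréchet means", arXiv:2610.28301.

[21] A. Shapiro, "Asymptotic analysis of stochastic programs", *Annals of O.R.* **30**(1991), 169–186.

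[22] J.E. Spingarn and R.T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming", *Math. of O.R.* **4**(1979), 425–430.

[23] J.-C. Tougeron, *Idéaux de fonctions différentiables*, Springer-Verlag, 1972.

[24] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer-Verlag, 1996.

[25] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer-Verlag, 2004.
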